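# Completing Whittle Index at Transient States: A Uniform Guarantee for Non-Identical Reset Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— In restless bandits with reset processes, the average reward of a single arm does not determine Whittle index at every state. Liu, Weber and Zhao asked how the missing values should be chosen and how much the choice matters. We show that it matters by an unbounded factor. For any number of plays, there are systems on which the standard choice earns an arbitrarily small fraction of the optimum. Assigning these states twice the reward of the arm guarantees one quarter of the optimum, for any number of non-identical arms and any number of plays. Both results hold in a class of reset processes that contains the positively correlated Markov channels.**

***Index Terms*— Restless multi-armed bandit, reset processes, Whittle index, transient states, performance guarantee.**

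## I. Introduction

### A. Reset Processes and Transient States

There are $N$ independent arms, of which $K$ are observed, or *served*, in each slot. An observation returns 0 or 1. A 1 is a *success* and pays the reward $r>0$ of that arm. An arm is in state $(i,t)$ if it was last observed $t$ slots ago with outcome $i$. Observing it then succeeds with probability $p_{i1}(t)$. Each arm has its own $r$, $p_{01}$ and $p_{11}$, and the goal is to maximize the long-run average reward. The model covers channel sensing as well as inspections that change the process being inspected.

Liu, Weber and Zhao [1] proved that these arms are indexable in the sense of Whittle [2]. Under monotonicity conditions, they computed the index of the states $(0,t)$ and $(1,1)$. A single arm operated optimally never interrupts a run of successes, so the states $(1,t)$, $t>1$, are transient and their indices were left open.

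Non-identical arms do interrupt one another. Whittle index policy is therefore undefined until the index table is *completed*. In [1] it is asked how this should be done and how it affects performance. We answer both questions.

### B. Main Results

We measure by a number $\kappa$ how fast a run of successes decays when unattended, relative to its rate of ending when attended. Positively correlated Markov arms have $\kappa\le1$. For $0<\kappa\le1$, the results are as follows.

1. Giving every state $(1,t)$ the index $2r$ guarantees one quarter of Whittle's relaxation bound, and hence of the optimum (Theorem 1). The index of an arm depends neither on $N$ and $K$ nor on the other arms. A constant guarantee also holds if the index of $(1,1)$ is kept as in [1] (Theorem 2).
2. For every $K$, there are systems on which all completions with values at most $r$ earn an arbitrarily small fraction of the optimum (Theorem 3). These include the standard completion and the constant value $p_{11}(1)r$ allowed in [1].
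3. The completion $\gamma r$ has a positive worst-case ratio if and only if $1<\gamma<\infty$ (Corollary 1).

For $\kappa>1$ the guarantee becomes $(1+\sqrt\kappa)^{-2}$. Every rule that completes each arm separately loses a power of $\kappa$ (Theorem 4).

### C. Related Work

For identical, positively correlated Markov arms, Whittle index policy is myopic and optimal [1], [3], [4]. For two classes of Markov channels, it is asymptotically optimal under a recurrence assumption [5]. The general asymptotic theorem of Weber and Weiss [6] requires a global attractor, which later work avoids by using other policies [7]. Poor performance on other indexable bandits is shown in [8], [9]. The dependence of the index on the notion of single-arm optimality is discussed in [10]. See [11] for a survey.

The closest work is that of Guha, Munagala and Shi [9]. They give a 2-approximation for a class of bandits containing the arms studied here, and for a thresholded variant of Whittle index on Markov arms. Their constant is better than ours, but their policies use a multiplier computed from the whole system. Our policy keeps the defining property of Whittle index: each arm is indexed on its own. We borrow their balanced multiplier, but only in the analysis.

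Interrupting a job only for one that is better by a fixed factor is a classical device in online scheduling, where the constants $4$ and $(1+\sqrt\kappa)^2$ also appear [12], [13]. We show that the freedom at transient states suffices to build this device into Whittle index, and that it is needed.

## II. Whittle Index and Its Completions

### A. Conditions on the Arms

We omit the arm label and write
$$p(t)=p_{01}(t),\quad s(t)=p_{11}(t),\quad q=s(1),\quad L=\frac1{1-q},\quad \omega=\lim_{t\to\infty}p(t).$$
Every arm satisfies the following conditions.

**C1:** $p$ is nondecreasing, $s$ is nonincreasing, and $0<\omega\le q<1$.

**C2:** $p$ is concave on $\{0,1,2,\dots\}$, where $p(0)=0$.

**C3:** $s(t)\ge q-\kappa(1-q)(t-1)$ for all $t\ge1$.

Apart from excluding degenerate arms, C1 is the monotone condition of [1]. C2 is a non-strict form of the concavity used there, extended to $t=0$. Every finite system satisfies C3 for some $\kappa\ge0$. A Markov arm with transition probabilities $0<q_{01}\le q_{11}<1$ satisfies all three with $\kappa=1$, because $s(t)\ge q^t$.

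An observation in state $(0,t)$ is a *probe* at *age* $t$. A successful probe begins a *streak*, which lasts until the arm next returns 0. During such a streak, the arm is *waiting* in each slot in which it is not served. An arm that starts in a state $(1,t)$ is in an *initial streak*, during which it is not counted as waiting. We say "in state $i$" for "in some state $(i,t)$".

Let $G$ be the average reward of the policy under discussion and $G^*$ the optimal average reward. Lower bounds below hold for the lower limit of the expected time average, and upper bounds for the upper limit. In Sections II and III, $O(1)$ denotes a quantity bounded in the horizon $T$.

### B. A Single Arm

A subsidy $\lambda$ for passivity is equivalent to a price $\lambda$ per observation. Probing at age $t$ and serving every streak to its end gives the net reward rate $f_t(\lambda)$ below. For $\lambda\ge0$, put
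$$f_t(\lambda)=\frac{(r-\lambda)Lp(t)-\lambda}{t+Lp(t)},\qquad h(\lambda)=\max\Big\{0,\ \sup_{t\ge1}f_t(\lambda)\Big\}.\tag{1}$$
The function $h$ is continuous, convex and nonincreasing. It is positive exactly when
$$\lambda<\lambda_o:=\frac{r\omega}{1-q+\omega}.$$
By C1, $\lambda_o\le qr$. With $\Delta_t=p(t+1)-p(t)$ and $a_t=p(t)-t\Delta_t$, the index found in [1] reads
$$W(0,t)=\frac{r\,a_t}{1-q+a_t+\Delta_t}.\tag{2}$$
The next lemma collects known facts [1], [9] in the form we need.

*Lemma 1:*

(i) $W(0,t)$ is nonnegative and nondecreasing, with limit $\lambda_o$. Moreover, $(r-W(0,t))Lp(t)\ge W(0,t)$.

(ii) If $0\le\lambda<\lambda_o$ and $t^*=\min\{t:W(0,t)>\lambda\}$, then $h(\lambda)=f_{t^*}(\lambda)$. Equivalently,
$$(r-\lambda-h(\lambda))Lp(t^*)=\lambda+h(\lambda)t^*.\tag{3}$$

(iii) Under any policy, the expected net reward of the arm in $T$ slots is at most $h(\lambda)T+O(1)$.

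*Proof:* By concavity, $\Delta_t$ decreases to 0 and $a_t$ increases from $a_0=0$ to $\omega$. Also $a_t\le p(t)$, so $W(0,t)\le rp(t)/(1-q+p(t))$. This gives (i).

For $t\ge0$, put $y=r/(1-q+a_t+\Delta_t)$, $\lambda_t=a_ty$ and $h_t=\Delta_ty$. Then $y=L(r-\lambda_t-h_t)$. Concavity gives $yp(j)\le\lambda_t+h_tj$, with equality for $j=t,t+1$. For $j\ge1$ this says that $f_j(\lambda_t)\le h_t$, with the same equalities. Thus, for $t\ge1$, the affine function $f_t$ touches the convex function $h$ from below at both $\lambda_{t-1}$ and $\lambda_t$. It therefore equals $h$ between them, which proves (ii).

Part (iii) is clear if $\lambda\ge r$. Otherwise, write $h=h(\lambda)$ and $v=L(r-\lambda-h)\ge0$. By (1), $vp(t)\le\lambda+ht$. Let $A$ count the observations made in state 1. The number of successes differs from $A$ by at most one. Each of these $A$ observations ends a streak with probability at least $1-q$, so $(1-q)\mathbb EA\le\mathbb E\sum_{\rm probes}p(t)+1$. Up to $O(1)$, the expected net reward is therefore at most
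$$\mathbb E\Big[hA+\sum_{\rm probes}(vp(t)-\lambda)\Big]\le h\,\mathbb E\Big[A+\sum_{\rm probes}t\Big]\le hT+O(1).\qquad\blacksquare$$

Let $H(\lambda)$ be the sum of $h(\lambda)$ over the arms. Part (iii) gives Whittle's relaxation bound
$$G^*\le U:=\inf_{\lambda\ge0}\{K\lambda+H(\lambda)\}.\tag{4}$$

### C. Completions

Suppose $\lambda<\lambda_o$. Postponing an observation in state $(1,t)$ by $j$ slots lowers its relative value from $s(t)v-\lambda$ to $s(t+j)v-\lambda-jh$. The optimality equation thus requires activity in every state $(1,t)$.

Suppose instead that $\lambda\ge\lambda_o$. It is then optimal never to probe. All states $(1,t)$, including $(1,1)$, are transient, and the actions taken in them do not affect the average reward.

Accordingly, a *completion* is a choice of values
$$W(1,t)\in[\lambda_o,\infty],\qquad t\ge1,$$
for each arm. Under any completion, serving a single arm exactly when its index exceeds $\lambda$ is average optimal at every price $\lambda\ge0$. Smaller values at some states are also allowed in [1]. We exclude them because they conflict with the optimality equation.

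The completed Whittle index policy serves $K$ arms of largest index, with ties broken arbitrarily.

The *standard completion* maximizes the total net reward when $\lambda\ge\lambda_o$. It serves $(1,t)$ if $s(t)L(r-\lambda)>\lambda$, which gives
$$W(1,t)=\max\Big\{\lambda_o,\ \frac{r\,s(t)}{1-q+s(t)}\Big\}\le qr.\tag{5}$$
This agrees with $W(1,1)=qr$ in [1], and with the index of [3] for Markov arms.

## III. Performance of Inflated Completions

In this section, we show that the policy has a uniform guarantee once the index of a streak exceeds its reward by a suitable factor.

The *entry index* of a probe at age $t$, and of the streak it may begin, is $W(0,t)$. An initial streak has entry index 0. Given $\lambda>0$, attach to each served or waiting arm the numbers
$$e=(r-\lambda)^+,\qquad u=(\text{entry index}-\lambda)^+ .$$
Note that $0\le u\le e$. The sums $\sum_{\rm wait}$, $\sum_{\rm served}$ and $\sum_{\rm streak}$ run over the pairs (arm, slot), in the first $T$ slots, in which the arm is respectively waiting, served, and served in state 1.

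The following lemma reduces a performance guarantee to a bound on the waiting streaks.

*Lemma 2:* Let $\gamma\ge1$, and let $W(1,t)\le\gamma r$ for all arms and all $t$. Suppose there are $m\in[0,1)$ and $b\ge0$ such that, for every $\lambda>0$,
$$\kappa\,\mathbb E\sum_{\rm wait}(e-mu)\le m\,\mathbb E\sum_{\rm served}u+b\,\mathbb E\sum_{\rm streak}e+O(1).\tag{6}$$
Then $G\ge U/(\alpha+\beta)$, where $\alpha=(1+b)/(1-m)$ and $\beta=\max\{\gamma,1+b\}$.

*Proof:* Fix $\lambda>0$. Call a slot *light* if some served arm has index at most $\lambda$. Let $T_0$ count the light slots, and let $P$ count the probes with index above $\lambda$. In steps 1–3 we consider one arm with $\lambda_o>\lambda$ and write $h=h(\lambda)$.

**1. The value of a probe.** Give each probe, and the streak it may begin, the weight
$$z=e-mu-(1-m)h.$$
We claim that $z\ge0$ and that, for a probe at age $t$,
$$zLp(t)\ge mu+\lambda\mathbf 1\{t\ge t^*\}+(1-m)h\min\{t,t^*\}.\tag{7}$$
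By (3), $r-\lambda-h>0$. If $t\ge t^*$, then
$$z=(1-m)(r-\lambda-h)+m(r-W(0,t)).$$
Monotonicity of $p$, (3) and Lemma 1(i) give $zLp(t)\ge(1-m)(\lambda+ht^*)+mW(0,t)$, which is (7).

If $t<t^*$, then $u=0$ and $z\ge r-\lambda-h$. By C2, $p(t)\ge(t/t^*)p(t^*)$. Hence (3) gives $zLp(t)\ge ht$, which implies (7).

**2. Streaks that begin must end.** By C3, an observation in state $(1,t)$ ends the streak with probability at most $(1+\kappa(t-1))/L$. Outside the initial streak, it is preceded by $t-1$ waiting slots of the same streak. The weight is bounded and constant during a streak, and at most one streak is unfinished at time $T$. Comparing the weights of streaks begun and streaks ended gives
$$\mathbb E\sum_{\rm probes}zLp(t)\le\mathbb E\sum_{\rm streak}z+\kappa\,\mathbb E\sum_{\rm wait}z+O(1).\tag{8}$$

**3. Light slots.** In a light slot, every arm with index above $\lambda$ is served. Our arm is thus served in state 1, or probed, or in a state $(0,t)$ with $t<t^*$. The period ending with a probe at age $t$ contains at most $\min\{t,t^*\}$ slots of the last two kinds. Hence
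$$T_0\le\sum_{\rm streak}1+\sum_{\rm probes}\min\{t,t^*\}+t^*.\tag{9}$$

**4. Summing over the arms.** Combine (7)–(9), using $z\le e-mu$ in waiting slots, and sum over the arms:
$$\lambda\mathbb EP+(1-m)H(\lambda)\mathbb ET_0\le\mathbb E\Big[\sum_{\rm streak}e-m\sum_{\rm served}u+\kappa\sum_{\rm wait}(e-mu)\Big]+O(1).$$
Arms with $\lambda_o\le\lambda$ may be included, since they have $h=u=0$ and contribute nothing to $P$. By (6),
$$\lambda\mathbb EP+(1-m)H(\lambda)\mathbb ET_0\le(1+b)\,\mathbb E\sum_{\rm streak}e+O(1).\tag{10}$$

**5. Balancing.** The total reward is $R=\sum_{\rm streak}r+O(1)$, and $r=e+\min\{r,\lambda\}$. Let $S$ count the observations in state 1 with index above $\lambda$. Each has $\min\{r,\lambda\}\ge\lambda/\gamma$. Also, $P+S\ge K(T-T_0)$. From (10),
$$\mathbb ER\ge\frac{H(\lambda)}\alpha\,\mathbb ET_0+\frac{K\lambda}\beta\,(T-\mathbb ET_0)-O(1).$$
Since $H$ is continuous, nonincreasing and positive at 0, we can choose $\lambda>0$ with $H(\lambda)/\alpha=K\lambda/\beta$. Then
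$$G\ge\frac{K\lambda}\beta=\frac{K\lambda+H(\lambda)}{\alpha+\beta}\ge\frac U{\alpha+\beta}.\qquad\blacksquare$$

*Theorem 1:* Let $\kappa>0$, $\bar\kappa=\max\{1,\kappa\}$ and $\bar\kappa<\gamma<\infty$. Set $W(1,t)=\gamma r$ for every arm and every $t\ge1$. Then, for all $N$, $K$ and initial states,
$$G\ \ge\ \frac{U}{1+\gamma+\kappa/(\gamma-\bar\kappa)}.\tag{11}$$
In particular, if $\kappa\le1$, the completion $W(1,t)=2r$ gives $G\ge U/4\ge G^*/4$.

*Proof:* Fix a slot and a level $x>0$. We first show that there cannot be $K+1$ current streaks, not all initial, that each satisfy
$$\text{entry index}\le x<\gamma r.\tag{12}$$
Suppose there are, and consider the slot in which the last of them began. In that slot, each of the $K+1$ arms was either being probed or already in its streak. One of them was not served, so it was in its streak and had index above $x$. Yet a probe of index at most $x$ was served. This is a contradiction.

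Now suppose that $j\ge1$ waiting arms have $\gamma r>x$. All $K$ served arms then have index above $x$. Among these $K+j$ arms, every probe has entry index above $x$. At most $K$ of them are in initial streaks, so by the previous paragraph at most $K$ are in streaks satisfying (12). Therefore
$$\#\{\text{waiting}:\gamma r>x\}\le\#\{\text{served or waiting}:\text{entry index}>x\}.$$
Integrate over $x>\lambda$, use $\gamma e\le(\gamma r-\lambda)^+$, and sum over the slots. This gives
$$\sum_{\rm wait}(\gamma e-u)\le\sum_{\rm served}u.\tag{13}$$

Choose
$$m=\max\Big\{\frac\kappa\gamma,\ \frac\kappa{\gamma-1+\kappa}\Big\}<1.$$
The inequality $\kappa(e-mu)\le m(\gamma e-u)$ holds at $u=0$ and at $u=e$, and hence for all $u$ between them. With (13), it gives (6) with $b=0$. Lemma 2 applies with $\beta=\gamma$ and $\alpha=1+\kappa/(\gamma-\bar\kappa)$. ■

*Remarks on Theorem 1*

1. The best factor in (11) is $\gamma=\bar\k�appa+\sqrt\kappa$. The denominator is then $2+2\sqrt\kappa$ for $\kappa\le1$, and $(1+\sqrt\kappa)^2$ for $\kappa\ge1$.
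2. If $\kappa=0$, Lemma 2 with $m=b=0$ gives $G\ge U/2$ for every completion bounded by $r$.
3. Computing the indices requires only $r$, $q$, $p$ and a bound on $\kappa$. The guarantee does not depend on mixing times or on ratios between rewards.

The next theorem keeps all the indices computed in [1] and chooses only those that were left open.

*Theorem 2:* Let $\kappa\ge1$. Set $W(1,1)=qr$, and $W(1,t)=4\kappa r$ for $t\ge2$. Then $G\ge U/(12\kappa)$ for all $N$, $K$ and initial states.

*Proof:* Put $\gamma=4\kappa$ and $m=1/2$. Every waiting slot in state $(1,1)$ follows a success. These slots thus contribute at most $\kappa\,\mathbb E\sum_{\rm streak}e+O(1)$ to the left side of (6).

Fix a slot, and let $\mathcal W$ be the set of arms waiting in states $(1,t)$ with $t\ge2$. At most $2K$ of them satisfy (12). Indeed, suppose that $2K+1$ do, and consider the slot in which the last of their streaks began. At least $K+1$ of these arms were waiting then, and at most $K$ had been served in the preceding slot. One therefore had index $\gamma r>x$ while a probe of index at most $x$ was served, which is impossible.

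If some arm in $\mathcal W$ has $\gamma r>x$, all $K$ served arms have index above $x$. Hence
$$\#\{\mathcal W:\gamma r>x\}\le\#\{\mathcal W:\text{entry index}>x\}+2\,\#\{\text{served}:\text{index}>x\}.$$
Integrating over $x>\gamma\lambda$ gives, within this slot,
$$\sum_{\mathcal W}(\gamma e-u)\le2\sum_{\rm probes}u+2\gamma\sum_{\rm streak}e.$$
Multiply by $\kappa/\gamma$, note that $1/\gamma\le m=2\kappa/\gamma$, and sum over the slots. We obtain (6) with $b=3\kappa$. Thus $\alpha\le8\kappa$ and $\beta=4\kappa$. ■

## IV. Failure of the Standard Completion

By Remark 2, the standard completion guarantees one half of the optimum when $\kappa=0$. In this section, we show that its guarantee is zero for every $\kappa>0$.

In the construction, arms become ready in quick succession, in increasing order of reward. Each interrupts its predecessors, so many streaks begin together and decay together. An auxiliary arm restores this synchronization from any state.

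*Theorem 3:* Let $K\ge1$, $0<\kappa\le1$ and $\varepsilon>0$. There is a system satisfying C1–C3 on which every completion with $W(1,t)\le r$ for all arms and all $t$ gives $G\le\varepsilon G^*$. This holds for every initial state and every tie-breaking rule.

*Proof:* Here the constants in $O(\cdot)$ are absolute.

**1. The system.** Let $k$ be a large integer, and put
$$n=k^8,\qquad\rho=k/n,\qquad L=n^3.$$
Let $w$ be an integer, sufficiently large in terms of $k$ and $\kappa$. Put $\tau=w^2$ and $\tau_j=\tau+4nj$. There are three kinds of arms.

- *Workers* $j=1,\dots,n$ have $r_j=1+j/n$ and
$$s(t)=\Big(1-\frac1L\Big)\Big(1-\frac\kappa L\Big)^{t-1},\qquad p(t)=\rho\,\frac{\min\{t,\tau_j\}}{\tau_j}+\frac{\min\{t,2n\}}{\tau^2}.$$
- One *clock* has $r=1/\tau$, $s(t)=1-1/(k\tau)$ and $p(t)=\eta+\min\{t,w\}/(2w)$ for $t\ge1$.
- $K-1$ *fillers* have $r=1/\tau$ and $p(t)=s(t)=1/2$ for $t\ge1$.

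For small $\eta>0$, conditions C1–C3 hold, and by (2) the indices fall into five strictly increasing levels.

| Level | Arms and states | Index |
|---|---|---|
| 1 | worker in $(0,t)$, $t<2n$ | $0$ |
| 2 | clock in $(0,t)$, $t<w$ | positive, tending to 0 with $\eta$ |
| 3 | worker $j$ in $(0,t)$, $2n\le t<\tau_j$ | in $(0,\,4nL/\tau^2]$ |
| 4 | fillers; clock in any other state | in $[1/(2\tau),\,1/\tau]$ |
| 5 | worker $j$ in any other state | in $(r_j-1/n,\ r_j]$ |

The last line uses $\lambda_o>r_j-2/(L\rho)$ and $L\rho\ge2n$. Within level 5, the worker with the larger number has priority.

**2. Counting streaks.** A worker has $p(t)\le2\rho\min\{t,\tau\}/\tau$. So, in any $i\tau$ consecutive slots, the success probabilities of its probes sum to at most
$$2\rho(i+1).\tag{14}$$

We realize a worker's streak as follows. It is *alive* when it begins. It survives to the next slot with probability $1-1/L$ if served, and $1-\kappa/L$ otherwise. An observation succeeds exactly when the streak is alive. Using a separate sequence of independent uniform variables for each streak, we bound its lifetime by a geometric variable $\ell$ of mean $L/\kappa$, independent of the history at its start.

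Fix a *frame* of $(k^2+1)\tau$ consecutive slots, numbered from 1, with an arbitrary starting state. Let $J$ be its last $\tau$ slots. Let $Z$ count the worker streaks begun in $J$, let $X$ be their total reward, and let $\ell^*$ be their largest $\ell$, or 0 if there are none.

By (14), $\mathbb EZ\le4k$ and $\mathbb E2^Z\le e^{4k}$. The event $\{Z\ge i\}$ is independent of the $i$th variable $\ell$. Therefore
$$\mathbb E\ell^*\le(\mathbb EZ\,\mathbb E\ell^2)^{1/2}=O(\sqrt k\,L/\kappa),\tag{15}$$
$$\|X\|_2\le2\|\ell\|_2\sum_{i\ge1}\Pr(Z\ge i)^{1/2}=O(kL/\kappa).\tag{16}$$

**3. Synchronization.** We show that the following three events all hold with probability $1-O(1/k)$.

(a) No worker begins two streaks in the frame.

(b) The sum of $\ell+1$ over the worker streaks meeting the frame is at most $w/4$. For a streak already in progress, $\ell$ bounds its remaining lifetime.

(c) At some slot $\sigma\in[\tau,k^2\tau)$, the clock begins a streak that lasts to the end of the frame.

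By (14), event (a) fails with probability at most $n[2\rho(k^2+2)]^2=O(k^{-2})$. The mean of the sum in (b) is bounded independently of $w$, so (b) fails with probability at most $1/k$ for large $w$.

Under (b), consider any $w-1$ consecutive slots of the frame. They contain at most $w/2+n$ worker probes at ages of $2n$ or more, and at most $w/4$ worker observations in state 1. In one of them, therefore, no worker at level 3 or 5 is served, and so the clock is served. Thus, after slot $w$, the time since the clock was last served is always below $w$.

If (b) holds and (c) fails, one of the following occurs.

- The clock is in state 1 throughout $[\tau,(k^2-1)\tau]$. Workers displace it in at most $w/4+n(k^2+2)$ slots, so it survives at least $k^2\tau/2$ observations. This has probability at most $e^{-k/2}$.
- The clock is in state 0 throughout $((k^2-1)\tau,k^2\tau]$. The success probabilities of its failed probes then sum to at least $w/3$. This has probability at most $e^{-w/3}$.
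- A streak of the clock ends in the last $2\tau$ slots. This has probability at most $2/k$.

This proves the claim.

Now assume (a)–(c). At slot $\sigma$, the clock is served at level 2 and the fillers take the other $K-1$ places. Hence every worker is at level 1, having last been observed in $(\sigma-2n,\sigma)$. After $\sigma$ there are $K$ arms at level 4, so workers are served only at level 5.

**4. Bursts.** Under (a)–(c), we claim that, within the frame and up to its first success after $\sigma$, worker $j$ makes its $c$th probe after $\sigma$ in the interval
$$I_{c,j}=(\sigma+c\tau_j-2n,\ \sigma+c\tau_j+cn).$$
Here $c\le k^2+1$. For fixed $c$, these intervals are disjoint and increase with $j$. They all lie in the *burst* $[\sigma+c\tau,\ \sigma+c\tau+L)$.

We use induction on $(c,j)$ in lexicographic order. Worker $j$ reaches level 5 exactly $\tau_j$ slots after its preceding observation. It suffices to show that it is then delayed by fewer than $n$ slots.

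Each slot of delay requires some worker $i>j$ to be served. If $i$ has not succeeded since $\sigma$, it does not reach level 5 again before $I_{c,i}$. Otherwise, it succeeded in an earlier burst. By (b) that streak is no longer alive, and by (a) it begins no other. When served, it therefore fails and leaves level 5 for at least $\tau-1$ slots. Each worker $i>j$ thus causes at most one slot of delay, which proves the claim.

The interval $J$ meets at most two bursts. The streaks counted by $Z$ are therefore alive during at most $2(L+\ell^*)$ slots, and each slot pays at most $2K$. Hence $X\le4K(L+\ell^*)$ under (a)–(c). On the complementary event, apply the Cauchy–Schwarz inequality with (16). Together with (15), this gives
$$\mathbb EX=O(K\sqrt k\,L/\kappa).$$

**5. Comparison with the optimum.** Divide time into blocks of $\tau$ slots. Each block after the first $k^2$ is the interval $J$ of a frame. The clock and the fillers together earn at most $K$ per block. Thus
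$$G=O\Big(\frac{K\sqrt k\,L}{\kappa\tau}\Big).$$

For $\lambda\le1/2$, worker $j$ has $h(\lambda)\ge f_{\tau_j}(\lambda)\ge L\rho/(8\tau)$. For $\lambda>1/2$, we have $K\lambda>1/2$. For large $w$, it follows that $U\ge kL/(8\tau)$. Theorem 1 then gives $G^*\ge kL/(32\tau)$. Consequently,
$$G/G^*=O\big(K/(\kappa\sqrt k)\big),$$
which is below $\varepsilon$ for large $k$. ■

## V. Limits of Inflation

In this section, we show that the inflation factor must be bounded and that the dependence on $\kappa$ cannot be removed. A *completion rule* assigns a completion to each arm as a function of that arm's parameters.

*Theorem 4:* Let $K=1$.

(i) For $1<\gamma\le\infty$, the completion $W(1,t)=\gamma r$ has worst-case ratio $\inf G/G^*\le3/(2\gamma)$, even when $\kappa=0$.

(ii) For every completion rule and every $\kappa\ge8$, there are a system satisfying C1–C3 and an initial state with $G/G^*=O(\kappa^{-1/3})$. The constant is absolute.

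*Proof:* We use two kinds of arms.

- Arm $A$ has $r=1$, $q=1-1/L$ and $p(t)=q\min\{t,L\}/L$, where $L\ge2$ is an integer. Its probe index is 0 before age $L$ and $q$ from then on.
- Arm $C(M,D)$ has $r=2M$, $s(t)=1/2$ and $p(t)=\min\{t,D\}/(2D)$. Its probe index is 0 before age $D$ and $M$ from then on. By Lemma 1, its average reward is at most $h(0)=2M/(D+1)$, which is attained by always serving it.

Write $\Gamma$ for the index of $A$ in state $(1,1)$, and suppose that $1<M<\Gamma$. Take $L$ copies of $A$ and one arm $C(M,2)$, all starting in state $(0,L)$.

The policy repeats the following cycle. It serves $C$ until a failure, which takes 2 slots and earns $2M$ on average. It then probes a copy of $A$ of age at least $L$, one of which always exists, and serves it until a failure. This takes $L$ slots and earns $L-1$ on average. Hence
$$G\le1+2M/L,\qquad G^*\ge2M/3.\tag{17}$$
For (i), give $A$ the sequence $s(t)=q$. Let $L\to\infty$ and then $M\uparrow\gamma$.

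For (ii), let $d=\lfloor\kappa^{1/3}\rfloor$ and $L=d^3$. Give $A$ the values $s(t)=0$ for $t\ge2$, so that C3 holds. If $\Gamma>d$, then (17) with $M=d$ gives $G/G^*=O(1/d)$.

If $\Gamma\le d$, take one arm $A$ and one arm $C(2d,d^2)$. The latter earns at most $4/d$ per slot. It interrupts any streak of $A$ within $d^2$ slots, after which that streak pays nothing. Since $p(t)\le t/L$, streaks of $A$ begin at rate at most $1/L$. Thus $G\le4/d+(d^2+1)/d^3$. Always serving $A$ earns $q/(1+q)\ge1/3$, so again $G/G^*=O(1/d)$. ■

Theorems 1, 3 and 4 together give the following characterization.

*Corollary 1:* Fix $0<\kappa\le1$ and $\gamma\in[1,\infty]$. Over all systems satisfying C1–C3, the completion $W(1,t)=\gamma r$ has a positive worst-case ratio if and only if $1<\gamma<\infty$. In that range,
$$\frac{\gamma-1}{\gamma^2}\le\inf\frac G{G^*}\le\frac3{2\gamma}.$$

## VI. Conclusion

Indices that have no effect on the average reward of a single arm determine whether Whittle index policy has any guarantee for non-identical reset processes. For $0<\kappa\le1$, the standard values give none, while the value $2r$ gives one quarter of the optimum in every system.

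Three questions are not settled here. We have not shown that $1/4$ is the best constant. For large $\kappa$, the loss of the best completion rule lies between the orders $\kappa^{1/3}$ and $\kappa$. Finally, Theorem 3 uses non-Markovian arms, so it does not determine the performance of the standard completion on Markov arms alone.
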